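\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,cite}

\newcommand{\expec}{\mathbb{E}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{The Throughput Cost of Uninterrupted Playback:\\ Sharp Asymptotics for Stored Streams over Erasure Channels with Block-wise Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stored stream is sent over an i.i.d.\ erasure channel with success probability $p$ and feedback every $d$ slots. After a start-up delay of $b$ slots it must be played in order, at a constant rate, with probability at most $\delta$ of ever being interrupted. Suppose that $b\to\infty$, $d/b\to\theta$, $\delta$ stays away from $1$, and $\ln(1/\delta)=o(b)$. We prove that the highest playback rate is
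\[
p-\big(g(\theta)+o(1)\big)\sqrt{2p(1-p)\ln(\sqrt b/\delta)/b},
\]
where $g$ is the value of an explicit convex program. It is zero for $\theta\le1$, equals $2(\theta^{-1/2}-\theta^{-1})$ for $1\le\theta\le e$, and tends to $2/3$, its value without feedback. The converse covers all codes over all finite packet alphabets, and the matching schemes split packets into pieces. For linear combinations of whole packets the constant is instead $1-1/\theta$, when $\theta$ is a positive integer or infinite. Without feedback we also determine the exact trade-off between the throughput $\tau$ and the exponent of the interruption probability. The best exponent of whole-packet linear codes is $D(\tau\|p)$. The best exponent of general codes is strictly larger, by a factor that tends to $9/4$ near capacity.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
An on-demand video is stored in full at the server before the session begins. The viewer accepts a short wait, and then expects the packets to be played in order and without a stall.

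A source that hears of every erasure at once can resend exactly what was lost. When reports are infrequent, the packets that fall due before the next report have to be protected in advance. Any protection that turns out to be unnecessary is lost throughput. We would therefore like to know the highest playback rate that any code can sustain for a given start-up delay, feedback period and risk of interruption.

\subsection{Previous Work}
Joshi, Kochman and Wornell \cite{jkw,jkw_long} asked how the feedback period $d$ shapes this trade-off. They measure delay by the tail exponent of the time between in-order decoding instants, which they offer as an indicator of the interruption probability. Their coded packets are linear combinations of whole source packets. Without feedback they obtain the exponent $D(\tau\|p)$ for \emph{full-rank} codes, in which each combination involves an initial segment of the stream. For $d=2,3$ they optimize over a class of time-invariant schemes. They conjecture that these classes lose nothing.

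For live streams without feedback, Pinsker's bound limits the delay exponent of every code to $D(\tau\|p)$ \cite{pinsker,sahai}. Sahai \cite{sahai} found the larger exponent available with immediate feedback, and \cite{jkw_isit} studies playback delay in both cases. Pinsker's argument relies on the fact that a packet cannot be sent before it is generated. It does not apply to a stored stream, where the source can work arbitrarily far ahead.

For stored streams, ParandehGheibi et al.\ \cite{parandeh} relate initial buffering to interruption probability in a model where no received packet is redundant. Mahdaviani et al.\ \cite{mahdaviani} show that playback delay can stay bounded as the stream grows, and Cocco et al.\ \cite{cocco} compare schemes for fading channels. The closest work on code design is that of Tekin et al.\ \cite{tekin} for stored streams and of Leong and Ho \cite{leong} for live ones. They share each packet among separately coded messages, and prove optimality for certain worst-case erasure models. We know of no earlier sharp converse for the interruption probability of a stored stream under random erasures, when feedback is absent or slower than the start-up delay.

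\subsection{Our Contributions}
We keep the channel and feedback model of \cite{jkw}, work with the interruption probability itself, and allow arbitrary codes.

Our main result, Theorem~\ref{thm:main}, gives the coefficient of the square-root term in the gap to capacity, for every limiting ratio $\theta$ of feedback period to start-up delay. It assumes a long start-up delay and an interruption probability that is bounded away from one and not exponentially small. Theorem~\ref{thm:main_lin} gives a bound for whole-packet linear codes, which is tight for integer and infinite $\theta$. Some values of the coefficient are as follows.
\begin{center}
\begin{tabular}{l|cccc}
$\theta$ & $1$ & $2$ & $e$ & $\infty$\\ \hline
all codes & $0$ & $\sqrt2-1$ & $0.477\ldots$ & $2/3$\\
whole-packet linear codes & $0$ & $1/2$ & at least $0.632$ & $1$
\end{tabular}
\end{center}

For exponentially small interruption probabilities and no feedback, Theorem~\ref{thm:nofb} gives the entire trade-off for both classes. It shows that, in this metric, the two restrictions made in \cite{jkw} have different effects. Full-rank codes attain the best exponent of all whole-packet linear codes. But the restriction to whole packets is strictly suboptimal, and a stored stream can beat Pinsker's bound without any feedback.

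Several of our tools have earlier sources. Lemma~\ref{lem:weighted} adapts the subset-entropy argument of priority encoding and multilevel diversity coding \cite{pet,yeung} to nested deadlines and time-varying erasure rates; see \cite{li} for a related result on sequential data. Conditioning on correct decoding to obtain a strong converse follows \cite{tyagi}, and we use the coupling of Marton \cite{marton}. The optimal allocation for $\theta\le e$ has the shape used in harmonic broadcasting \cite{harmonic}.

\section{Problem Setup}

\subsection{System Model}
The source holds packets $s_1,s_2,\ldots$, which are independent and uniform on an alphabet of finite size $Q\ge2$. In slot $t$ it sends a packet $x_t$ from the same alphabet. Each slot is received with probability $p\in(0,1)$ and erased with probability $q=1-p$, independently of everything else. The receiver knows which slots were erased.

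Slots are grouped into blocks of length $d$, and the source learns the erasure pattern of a block when it ends. We write $d=\infty$ when there is no feedback. Given the feedback so far, $x_t$ may be any function of finitely many source packets.

\begin{defn}[Whole-packet Linear Codes]
A code is whole-packet linear if the alphabet is a field, each $x_t$ is a linear combination of source packets with coefficients that may depend on the feedback, and the receiver outputs a packet only if it lies in the span of the received combinations.
\end{defn}

\subsection{Throughput and Delay Metrics}
Playback at throughput $\tau$ with start-up delay $b$ requires the first
\[
M(t)=\lfloor\tau(t-b)^+\rfloor
\]
packets by the end of slot $t$. Packet $s_k$ is \emph{due} in the first slot with $M(t)\ge k$. An \emph{interruption} occurs if the receiver fails to output the correct value of some packet when it is due. Probabilities are taken over both the source and the channel.

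\begin{defn}[Optimal Throughput]
Let $\tau^*(b,d,\delta)$ be the supremum of those $\tau$ for which some code, over some finite alphabet, has probability at most $\delta$ of ever being interrupted. Define $\tau^*_{\lin}(b,d,\delta)$ in the same way for whole-packet linear codes.
\end{defn}

A code that works at one throughput also works at every smaller one. We may use random coefficients in constructions, since some realization is at least as good as the average.

\subsection{Basic Tools}
Entropies are measured in packets, that is, with logarithms to base $Q$. Divergences are in nats. We write $[n]=\{1,\ldots,n\}$ and $U^i=(U_1,\ldots,U_i)$. For $X=(x_1,\ldots,x_n)$ and $S\subseteq[n]$, let $X_S=(x_t)_{t\in S}$ and $Y_S=(S,X_S)$.

A \emph{profile} is a vector $\rho\in[0,p]^n$. Under $P_\rho$, the set $S$ contains each $t$ independently with probability $\rho_t$, and is independent of the source. A scalar stands for a constant profile, so the true channel is $P_p$.

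Let $D(\rho\|p)$ be the binary divergence. For $u>1$ let
\[
D_u(\rho\|p)=\frac1{u-1}\ln\big(\rho^up^{1-u}+(1-\rho)^uq^{1-u}\big).
\]
Then $D_u\to D$ as $u\downarrow1$, and $D_u(\rho\|p)\sim u(p-\rho)^2/(2pq)$ as $\rho\to p$. H\"older's inequality gives, for every event $\mathcal E$,
\begin{equation}
P_\rho(\mathcal E)\le\Big[P_p(\mathcal E)\,e^{\sum_tD_u(\rho_t\|p)}\Big]^{1-1/u}.
\label{eq:holder}
\end{equation}

Thus a reliable code must also work on somewhat worse channels, and we may choose a different one for each deadline. The first lemma combines these requirements.

\begin{lem}[Weighted Deadline Bound]
\label{lem:weighted}
Let $U_1,\ldots,U_m$ be finite random variables and let $X$ be a vector of $n$ packets, with any joint law. Let $n_1\le\dots\le n_m\le n$, let $c_1\ge\dots\ge c_m>0$, and let $\pi_t\ge0$. Let $S_i\subseteq[n_i]$ be independent of $(U^m,X)$, with profile $\rho^{(i)}_t=\min(p,\pi_t/c_i)$. Then
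\[
\sum_{i=1}^mc_i\,I(U_i;Y_{S_i}\mid U^{i-1})\le\sum_{t\le n_m}\pi_t .
\]
\end{lem}
\begin{proof}
Extend profiles by zeros and put $F_i(\rho)=\sum_SP_\rho(S)H(X_S|U^i)$. Raising one coordinate of $\rho$ by $x$ raises $F_i$ by an amount between $0$ and $x$. For $S'\subseteq S$ the chain rule gives
\[
H(X_{S'}|U^i)\ge\sum_{t\in S'}H(x_t\mid X_{S\cap[t-1]},U^i).
\]
Keeping each element of $S$ with probability $\kappa$ therefore shows that $F_i(\kappa\rho)\ge\kappa F_i(\rho)$ for $0\le\kappa\le1$.

Let $\rho'$ be the restriction of $\rho^{(i+1)}$ to $[n_i]$. Since $(c_{i+1}/c_i)\rho'\le\rho^{(i)}$,
\[
c_{i+1}F_i(\rho^{(i+1)})\le c_{i+1}F_i(\rho')+\sum_{n_i<t\le n_{i+1}}\pi_t
\le c_iF_i(\rho^{(i)})+\sum_{n_i<t\le n_{i+1}}\pi_t .
\]
Also $c_1F_0(\rho^{(1)})\le\sum_{t\le n_1}\pi_t$. The $i$th mutual information equals $F_{i-1}(\rho^{(i)})-F_i(\rho^{(i)})$. Adding the inequalities and using $F_m\ge0$ proves the lemma.
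\end{proof}

For whole-packet linear codes, the change of measure needs to be applied only to slots that can enlarge the span.

\begin{lem}[Change of Measure for Linear Codes]
\label{lem:active}
Fix vectors $x_1,\ldots,x_n$ and subspaces $\mathcal V\subseteq\mathcal V'$. Let $\mathcal E$ be the event $\mathcal V'\not\subseteq\mathcal V+\spn X_S$, and let $\mathrm{rk}$ be the rank of $X_S$ modulo $\mathcal V$. For a scalar $\rho\le p$, any $u>1$, any positive integer $N$ and any $R$,
\[
P_\rho(\mathcal E,\ \mathrm{rk}\le R)\le\Big[P_p(\mathcal E)e^{ND_u(\rho\|p)}\Big]^{1-1/u}+\Pr\big(\mathrm{Bin}(N,\rho)\le R\big).
\]
\end{lem}
\begin{proof}
Call slot $t$ active if $x_t\notin\mathcal V+\spn X_{S\cap[t-1]}$. Decide the fate of the $k$th active slot by the $k$th toss in an i.i.d.\ sequence of coins. Inactive slots do not change the span modulo $\mathcal V$. Hence $\mathcal E$ is a function of the tosses, and $\mathrm{rk}$ is the number of successes among the tosses used.

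The event that $\mathcal E$ occurs and at most $N$ tosses are used depends only on the first $N$ tosses. Applying \eqref{eq:holder} to these gives the first term. If more than $N$ tosses are used and $\mathrm{rk}\le R$, then the first $N$ contain at most $R$ successes. This gives the second term.
\end{proof}

The receiver has a \emph{lead} of $B$ at time $t$ if it knows the first $k\ge\tau(t+B-b)$ packets, where the source knows $k$. A large lead can be maintained forever.

\begin{lem}[Keeping a Lead]
\label{lem:tail}
Let $\epsilon=p-\tau>0$, and let $B\ge32/\epsilon^2$ be an integer. Starting from a lead of $B$, linear combinations of whole packets over any finite field give interruption probability at most $6\epsilon^{-1}e^{-B\epsilon^2/8}$, without feedback.
\end{lem}
\begin{proof}
We use the standard fact that $k+x$ uniformly random linear equations fail to determine $k$ unknowns with probability at most $2^{-x}$.

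Let $h=\lfloor B\epsilon/2\rfloor$. In stage $i\ge0$, spend $\ell_i=B+ih$ slots on random combinations of the next $\lceil(\tau+\epsilon/2)\ell_i\rceil$ packets. A lead of $\ell_i$ covers this stage, and successful decoding leaves a lead of at least $(1+\epsilon/2)\ell_i\ge\ell_{i+1}$.

By Hoeffding's inequality, fewer than $(p-\epsilon/4)\ell_i$ slots are received with probability at most $e^{-\ell_i\epsilon^2/8}$. So the stage fails with probability at most $e^{-\ell_i\epsilon^2/8}+2^{1-\epsilon\ell_i/4}\le3e^{-\ell_i\epsilon^2/8}$. Since $h\epsilon^2/8\ge\epsilon$, summing over $i$ gives the bound.
\end{proof}

\section{Immediate Feedback}
The case $d=1$ is classical and serves as a benchmark; compare \cite{parandeh,sahai}. The automatic-repeat-request (ARQ) scheme repeats each packet until it is received.

\begin{lem}
\label{lem:arq}
For all $b$, $d$ and $\delta<1$ we have $\tau^*(b,d,\delta)\le p$. For $d=1$ and $\tau<p$, ARQ is interrupted with probability at most $e^{-8\tau(p-\tau)b}$.
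\end{lem}
\begin{proof}
Let $N_t$ be the number of slots received by time $t$. Given the erasure pattern, the first $M(t)$ packets are all output correctly with probability at most $Q^{N_t-M(t)}$. If $\tau>p$, this tends to zero almost surely.

ARQ is interrupted only if $\tau t-N_t>\tau b$ for some $t$. By Hoeffding's lemma, $e^{8(p-\tau)(\tau t-N_t)}$ is a supermartingale. The maximal inequality gives the bound.
\end{proof}

With immediate feedback the gap to capacity is therefore $O(\ln(1/\delta)/b)$.

\section{No Feedback}
Now let $d=\infty$ and $\delta=e^{-\lambda b}$. We call $\lambda$ the \emph{interruption exponent}. All slots before the first deadline may be erased, so the range of interest is $0<\lambda<\ln(1/q)$. Let $r=r(\lambda)\in(0,p)$ solve $D(r\|p)=\lambda$.

\begin{defn}
For $T>1$, a positive step function $\pi$ on $[0,T]$, and $1\le t\le T$, let $c_\pi(t)$ be the solution $c$ of
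\[
\int_0^tD\big(\min(p,\pi(v)/c)\,\big\|\,p\big)\,dv=\lambda .
\]
Define
\begin{equation}
\phi(\lambda)=\inf_{T,\pi}\ \frac{\int_0^T\pi(v)\,dv}{\int_1^Tc_\pi(t)\,dt}.
\label{eq:phi}
\end{equation}
\end{defn}

As $c$ grows, the first integral rises continuously from $0$ to $t\ln(1/q)$, and it is strictly increasing once positive. So $c_\pi(t)$ is well defined, and it is non-increasing in $t$. One can read $\pi(v)$ as the price of bandwidth at time $v$, and $c_\pi(t)$ as the cost of reliably delivering one unit of data by time $t$.

\begin{thm}
\label{thm:nofb}
For $0<\lambda<\ln(1/q)$,
\[
\lim_{b\to\infty}\tau^*(b,\infty,e^{-\lambda b})=\phi(\lambda),\qquad
\lim_{b\to\infty}\tau^*_{\lin}(b,\infty,e^{-\lambda b})=r(\lambda),
\]
and $\phi(\lambda)>r(\lambda)$.
\end{thm}

We first establish the strict inequality and the continuity of $\phi$, and then prove the two limits.

\begin{lem}
\label{lem:phi}
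The function $\phi$ is continuous and satisfies $\phi(\lambda)>r(\lambda)$.
\end{lem}
\begin{proof}
Suppose that for $t=1,\frac32,2,\ldots$ we have functions $w_t\ge0$ supported on $[0,t]$, with $\sum_tw_t\le1$. Suppose also that $\int w_t\rho\ge\tau/2$ for every $\rho:[0,t]\to[0,p]$ with $\int D(\rho\|p)\le\lambda$. Choosing $\rho=\min(p,\pi/c_\pi(t))$ gives $c_\pi(t)\tau/2\le\int w_t\pi$. Summing over $t\le T$ shows that $\phi(\lambda)\ge\tau$.

Fix $0<\eta<(p-r)/(2r)$. For small $\kappa\ge0$ and integers $j\ge1$, set
\[
w_j=\Big(\frac{1-\kappa}2+\eta\kappa\Big)1_{[j-1,j)}+\kappa1_{I_j},\qquad
w_{j+1/2}=\Big(\frac{1-\kappa}2-\eta\kappa\Big)1_{[j-1,j)}+\kappa1_{[j,j+1/2)},
\]
where $I_1=[0,\frac12)$ and $I_j=[j-\frac32,j-1)$ for $j\ge2$. These functions sum to $1$.

In minimizing $\int w_t\rho$ we may take $\rho$ constant on half-unit intervals, by convexity. At $\kappa=0$ the minimum is $r/2$, and the unique minimizer equals $r$ on $[j-1,j)$ and $p$ elsewhere. By the envelope theorem, the right derivative of the minimum in $\kappa$ is obtained by holding this minimizer fixed. It equals $\eta r$ for $t=1$, and $(p-r)/2\pm\eta r$ otherwise. Up to translation there are only three cases, and all three derivatives are positive. Hence a small $\kappa$ gives some $\tau>r$.

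For continuity, note that $\phi$ is non-increasing. Jensen's inequality shows that $\min(p,\pi/c_\pi(1))$ has mean at least $r$ on $[0,1]$, so $c_\pi(1)\le\int_0^T\pi/r$. Split the denominator of \eqref{eq:phi} at $1+h$, and rescale time by $1+h$ in the second part. This gives
\[
0\le\frac1{\phi(\lambda)}-\frac1{\phi(\lambda/(1+h))}\le\frac h{r(\lambda)}\qquad(h>0),
\]
which implies continuity.
\end{proof}

\begin{proof}[Proof of Achievability in Theorem~\ref{thm:nofb}]
Let $\tau<\phi(\lambda)$. Choose $\lambda'>\lambda$ and $\tau<\tau'<\tau''<\phi(\lambda')$. Choose an integer $a$ with $a\lambda'>(a+1)\lambda$, and let $m>a$. For $a<i\le m$ put
\[
\mathcal A_i=\Big\{\rho\in[0,p]^i:\sum_jD(\rho_j\|p)\le a\lambda'\Big\},\qquad
\mathcal W_i=\{w\in\mathbb R_+^i:\langle w,\rho\rangle\ge\tau''\text{ for all }\rho\in\mathcal A_i\}.
\]
The set $\mathcal A_i$ is compact and convex and does not contain $0$. So $\mathcal W_i$ is non-empty and convex. We pad its vectors with zeros to length $m$.

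We claim that there are $w_i\in\mathcal W_i$ with $\sum_iw_{ij}\le1$ for every $j$. Otherwise a hyperplane separates $\sum_i\mathcal W_i$ from $\{v:v_j\le1\text{ for all }j\}$. This gives a non-zero $\pi\ge0$ with $\sum_i\inf_{\mathcal W_i}\langle\pi,w\rangle\ge\sum_j\pi_j$. After a small increase of all its entries, $\pi$ is positive and
\begin{equation}
\sum_i\inf_{w\in\mathcal W_i}\langle\pi,w\rangle>\frac{\tau''}{\phi(\lambda')}\sum_j\pi_j .
\label{eq:sep}
\end{equation}
View $\pi$ as a step function with steps of width $1/a$, and compute $c_\pi$ with $\lambda'$. By the minimax theorem,
\[
\max_{w\in\mathbb R_+^i,\ \langle\pi,w\rangle=1}\ \min_{\rho\in\mathcal A_i}\langle w,\rho\rangle
=\min_{\rho\in\mathcal A_i}\max_{j\le i}\frac{\rho_j}{\pi_j}=\frac1{c_\pi(i/a)} .
\]
So the left side of \eqref{eq:sep} equals $\tau''\sum_ic_\pi(i/a)\le\tau''a\int_1^{m/a}c_\pi$. This contradicts \eqref{eq:phi} and proves the claim.

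Round the $w_{ij}$ down to multiples of $1/k$, with $k$ so large that $\langle w_i,\rho\rangle\ge\tau'$ on $\mathcal A_i$. Let a packet consist of $k$ symbols of a large field. Divide time into cells of $\ell=\lfloor b/(a+1)\rfloor$ slots. Divide the start of the stream into chunks $a+1,\ldots,m$ of $\lfloor\tau'\ell\rfloor$ packets each. Encode chunk $i$ with a Reed--Solomon code, and send $kw_{ij}$ of its code symbols in every slot of cell $j$.

Consider the fractions of slots received in cells $1,\ldots,i$, each truncated at $p$. If this vector lies in $\mathcal A_i$, then chunk $i$ is decoded by time $i\ell$. By the method of types, it lies outside $\mathcal A_i$ with probability at most $(\ell+1)^me^{-\ell a\lambda'}=o(e^{-\lambda b})$. No packet of chunk $i$ is due before $b+(i-a-1)\ell\ge i\ell$.

At time $m\ell$ the lead is at least $(m-a)(\tau'/\tau-1)\ell$. For a large enough fixed $m$, Lemma~\ref{lem:tail} continues the stream with interruption probability $o(e^{-\lambda b})$.

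For whole-packet codes, let $\tau<\tau'<r$. Send $m$ successive Reed--Solomon blocks of length $b$ and dimension $\lfloor\tau'b\rfloor$. Each ends before its first packet is due, and fails with probability at most $e^{-bD(\tau'\|p)}=o(e^{-\lambda b})$. For large fixed $m$, Lemma~\ref{lem:tail} again completes the scheme.
\end{proof}

\begin{proof}[Proof of Converse in Theorem~\ref{thm:nofb}]
Suppose that throughput $\tau$ is attained for infinitely many $b$. Fix $\lambda'<\lambda$, $T$ and $\pi$, and compute $c_\pi$ with $\lambda'$. Take a partition $1=t_0<\dots<t_m=T$. Apply Lemma~\ref{lem:weighted} with $n_i=\lfloor t_ib\rfloor$, $c_i=c_\pi(t_i)$ and $\pi_t=\pi(t/b)$, where $U_i$ consists of the packets due in $(n_{i-1},n_i]$.

We have $\sum_{t\le n_i}D(\rho^{(i)}_t\|p)=\lambda'b+o(b)$. By \eqref{eq:holder} with $u$ near $1$, the receiver recovers $U_i$ under $\rho^{(i)}$ with probability tending to one. Fano's inequality then gives
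\[
I(U_i;Y_{S_i}|U^{i-1})\ge\tau(t_i-t_{i-1})b-o(b),
\]
uniformly in $Q$. Hence $\tau\sum_ic_\pi(t_i)(t_i-t_{i-1})\le\int_0^T\pi$. Refining the partition and taking the infimum gives $\tau\le\phi(\lambda')$. By continuity, $\tau\le\phi(\lambda)$.

Now suppose that the codes are whole-packet linear and that $r<\tau<p$. Choose $\rho\in(r,\tau)$. Then choose $\eta>0$ and $u>1$ with $(1+2\eta)D_u(\rho\|p)<\lambda$, and an integer $T$ with $\tau(T-1)>\rho(T+\eta)$.

Run the code under $P_\rho$. With probability tending to one, for every $t\le Tb$ at most $\rho(t+\eta b)$ of the first $t$ slots are received. On this event fewer than $M(Tb)$ slots are received by time $Tb$, so some packet is missed. Let $s_k$ be the first such packet and $t$ its due time. The space $\mathcal V=\spn(s_1,\ldots,s_{k-1})$ lies in the received span, and $k-1\ge\tau(t-b)-2$. So the received rank modulo $\mathcal V$ at time $t$ is at most
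\[
\rho(t+\eta b)-\tau(t-b)+2\le\rho(1+\eta)b+2=:R .
\]
Apply Lemma~\ref{lem:active} to the first $t$ slots, with $\mathcal V'=\spn(s_1,\ldots,s_k)$ and $N=\lceil(1+2\eta)b\rceil$. Since $P_p(\mathcal E)\le e^{-\lambda b}$, both terms are exponentially small in $b$, uniformly in $k$. There are only $O(b)$ values of $k$, so an event of probability tending to one has probability tending to zero. This contradiction shows that $\tau\le r$.
\end{proof}

\section{General Block-wise Feedback}
Throughout this section we consider a sequence of parameters $(b,d,\delta)$ with
\begin{equation}
b\to\infty,\qquad d/b\to\theta\in[0,\infty],\qquad\sup\delta<1,\qquad\ln(1/\delta)=o(b).
\label{eq:regime}
\end{equation}
This includes fixed $\delta$, and $\theta=\infty$ includes $d=\infty$. Put
\[
\Lambda=\ln(\sqrt b/\delta),\qquad\sigma=\sqrt{2pq\Lambda}.
\]
Then $\frac12\ln b\le\Lambda=o(b)$.

The answer is expressed through the following allocation problem for a block of unit length.

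\begin{defn}[Protection Cost]
\label{defn:G}
For $\beta>0$ let
\[
G(\beta)=\inf_w\int_0^1\Big(\int_0^tw(t,v)^2\,dv\Big)^{1/2}dt .
\]
The infimum is over measurable $w\ge0$ on $\{0\le v\le t\le1\}$ whose two marginal densities are at most $1$ and whose total mass is at least $1-\beta$. Let $g(\theta)=G(1/\theta)/\sqrt\theta$ for $0<\theta<\infty$, with $g(0)=0$ and $g(\infty)=2/3$.
\end{defn}

Here $w(t,v)$ is the share of the packet sent at time $v$ that serves data due at time $t$. A fraction $\beta$ of the data due in the block is already at the receiver. The inner norm is proportional to the standard deviation of the amount received, and hence to the safety margin it requires.

\begin{thm}[Optimal Trade-off]
\label{thm:main}
Under \eqref{eq:regime},
\[
\tau^*(b,d,\delta)=p-\big(g(\theta)+o(1)\big)\frac{\sigma}{\sqrt b}.
\]
Moreover, $g(\theta)=0$ for $\theta\le1$, $g(\theta)=2(\theta^{-1/2}-\theta^{-1})$ for $1\le\theta\le e$, and $\frac23(1-1/\theta)\le g(\theta)<\frac23$ for $1\le\theta<\infty$.
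\end{thm}

\begin{thm}[Whole-packet Linear Codes]
\label{thm:main_lin}
Under \eqref{eq:regime} with $\theta\ge1$,
\[
\tau^*_{\lin}(b,d,\delta)\le p-\Big(1-\frac1\theta+o(1)\Big)\frac{\sigma}{\sqrt b}.
\]
Equality holds if $\theta$ is an integer or $\theta=\infty$.
\end{thm}

\begin{cor}
\label{cor:94}
As $\lambda\to0$, we have $\phi(\lambda)\to p$ and $\lambda/D(\phi(\lambda)\|p)\to9/4$.
\end{cor}
\begin{proof}
Given $\lambda_k\to0$, use Theorem~\ref{thm:nofb} to choose $b_k\to\infty$ such that $\ln b_k\le\lambda_k^2b_k$ and $\tau^*(b_k,\infty,e^{-\lambda_kb_k})$ is within $\lambda_k$ of $\phi(\lambda_k)$. Theorem~\ref{thm:main} gives $p-\phi(\lambda_k)\sim\frac23\sqrt{2pq\lambda_k}$. Finally, $D(\tau\|p)\sim(p-\tau)^2/(2pq)$ as $\tau\to p$.
\end{proof}

We first study $G$ and construct the schemes. We then bound the information that one block can carry, and add these bounds over many blocks to obtain the converse.

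\subsection{Evaluating the Protection Cost}
Let $G_m(\beta)$ be the minimum of $m^{-1/2}\sum_i\|w_i\|_2$ over non-negative lower-triangular $m\times m$ matrices with rows $w_i$, with all row and column sums at most $1$, and with total at least $m(1-\beta)$.

\begin{lem}
\label{lem:G}
The function $G$ is continuous, vanishes for $\beta\ge1$, and satisfies
\begin{align}
\frac{2(1-\beta)}{3\sqrt\beta}&\le G(\beta)<\frac2{3\sqrt\beta},\label{eq:Gb}\\
G(\beta)&=2(1-\sqrt\beta)\quad\text{for }1/e\le\beta\le1,\label{eq:Gh}\\
G(\beta+1/m)&\le G_m(\beta)\le G(\beta).\label{eq:Gm}
\end{align}
\end{lem}
\begin{proof}
For $\beta\ge1$ the choice $w=0$ is feasible. For any $\beta$, let $k(x)=(1-x/(3\beta))^+$ for $x\ge0$. Then $\|k\|_2^2=\beta$, and $2k/(3\beta)$ is a probability density with mean $\beta$. So $w(t,v)=2k(t-v)/(3\beta)$ is feasible. It gives the upper bound in \eqref{eq:Gb}, which is strict because the kernel is truncated for small $t$. Thus $G$ is finite. It is convex because the program is convex, and hence it is continuous.

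Let $w$ be feasible, with mass $\omega\ge1-\beta$. The marginal constraints give $\iint tw\le\omega-\omega^2/2$ and $\iint vw\ge\omega^2/2$. Hence $\iint(t-v)w\le\omega(1-\omega)\le\omega\beta$. By the Cauchy--Schwarz inequality,
\[
\sqrt\beta\int\|w(t,\cdot)\|_2\,dt\ge\iint w(t,v)k(t-v)\ge\omega-\frac{\omega\beta}{3\beta}\ge\frac23(1-\beta).
\]
This proves \eqref{eq:Gb}.

If $x(t)=\int w(t,v)\,dv$, then $\|w(t,\cdot)\|_2\ge x(t)/\sqrt t$. Since $x\le1$ and $\int x\ge1-\beta$, the objective is at least $\int_\beta^1t^{-1/2}dt$. Equality holds for $w(t,v)=t^{-1}1\{t\ge\beta\}$, which is feasible when $\ln(1/\beta)\le1$. This proves \eqref{eq:Gh}.

For \eqref{eq:Gm}, divide the unit square into squares of side $1/m$. Given a feasible function, let $w_{ij}$ be $m$ times its integral over square $(i,j)$. This matrix is feasible, and by convexity its cost is no larger. Given a feasible matrix, delete its last row and put the value $mw_{ij}$ on square $(i+1,j)$. This loses mass at most $1/m$ and does not increase the cost.
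\end{proof}

The statements about $g$ in Theorem~\ref{thm:main} follow from this lemma.

\subsection{Analyzing Layered Schemes}

\begin{defn}[Layered Schemes]
A layout is a non-negative rational matrix $w$ with $n$ non-zero rows, $m$ columns and unit column sums. Choose $k$ so that $kw$ is integral, and let a packet consist of $k$ symbols of a finite field. Time is divided into frames. Each frame contains $m$ equal cells and carries the next $n$ chunks of the stream. In every slot of cell $j$, the source sends $kw_{ij}$ uniformly random combinations of the symbols of chunk $i$.

With feedback at the end of each frame, chunks $1,\ldots,n-1$ are \emph{protected} by a safety margin, and chunk $n$ is \emph{repaired} at the start of the next frame. Without feedback, all chunks are protected.
\end{defn}

Let $|w_i|$ be the sum of row $i$. Let $e_i$ be the last cell used by row $i$, with the convention $e_n=m$. Define the \emph{lag} and the \emph{cost} of the scheme by
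\[
A=\max_i\Big(e_i-\sum_{i'<i}|w_{i'}|\Big),\qquad\Gamma=\sum_{i\text{ protected}}\|w_i\|_2 .
\]

\begin{lem}
\label{lem:layer}
Let $b$ and $\delta$ be as in \eqref{eq:regime}, and let the frame length be $N\sim\vartheta b$ with $0<\vartheta<\infty$. Suppose that $A/m<1/\vartheta$ and $\gamma>\Gamma/\sqrt{m\vartheta}$. Then, for all large $b$, throughput $\tau=p-\gamma\sigma/\sqrt b$ is attained with interruption probability at most $\delta$. If the layout has entries in $\{0,1\}$, the code can be taken whole-packet linear.
\end{lem}
\begin{proof}
Choose $\eta>0$ and $\gamma'$ with $(1+\eta)\Gamma/\sqrt{m\vartheta}<\gamma'<\gamma$. Put $\tau'=p-\gamma'\sigma/\sqrt b$. We run the scheme for $J=\lceil K\sqrt b/\sigma\rceil$ frames, where $K$ is a large constant.

Frame $f$ begins with $R_f$ repair slots, where $R_1=0$, and all $R_f$ are zero without feedback. Its cells have $\ell=\lfloor(N-R_f)/m\rfloor$ slots. A protected chunk $i$ contains
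\[
\big\lfloor p\ell|w_i|-(1+\eta)\sigma\sqrt\ell\,\|w_i\|_2-2\Lambda\big\rfloor
\]
packets. A repaired chunk contains $\lfloor p\ell|w_n|\rfloor$ packets. Let $Z_f\ge0$ be the amount, in packets, by which its received symbols fall short of its size. The source learns $Z_f$ from the feedback. It fills the next $R_{f+1}=\lceil(2Z_f+8\Lambda)/p\rceil$ slots with random combinations of that chunk.

\emph{Total repair time.} Abandon the transmission if $\sum_fZ_f$ ever exceeds $z=\sqrt{JN(J+\Lambda)}$. Hoeffding's lemma gives $\expec[e^{xZ_f}\mid\text{past}]\le2e^{x^2N/8}$ for $x>0$. So the transmission is abandoned with probability at most $2^Je^{-2z^2/(JN)}\le e^{-\Lambda}$. Since $\Lambda\to\infty$ and $\Lambda=o(b)$, both $z$ and $J\Lambda$ are $o(b)$. Hence otherwise $\sum_fR_f=o(b)$, and $\ell\sim N/m$ in every frame.

\emph{Decoding.} The amount received for a protected chunk has mean $p\ell|w_i|$ and variance $pq\ell\|w_i\|_2^2$. By Bernstein's inequality, for large $b$ it exceeds the chunk size by at least $2\Lambda$, except with probability $e^{-\Lambda}$. A repair phase delivers at least $pR_{f+1}/2\ge Z_f+2\Lambda$ packets, except with probability $e^{-pR_{f+1}/8}\le e^{-\Lambda}$. With this excess, the random equations are insufficient with probability at most $2^{-2\Lambda}\le e^{-\Lambda}$. All these failures together have probability $O(Je^{-\Lambda})=O(\delta/\sigma)=o(\delta)$.

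\emph{Deadlines.} Uniformly in $f\le J$, the first $f$ frames carry at least
\[
f\big(pN-(1+\eta)\sigma\Gamma\sqrt{N/m}\big)-o(b)\ge\tau'fN-o(b)
\]
packets. So no packet of chunk $i$ in frame $f+1$ is due before time $b+fN+(N/m)\sum_{i'<i}|w_{i'}|-o(b)$. That chunk is decoded by time $fN+e_iN/m+o(b)$. This is early enough, because $A\vartheta/m<1$.

After the last repair, the lead is at least $K\vartheta(\gamma-\gamma')b$. Choose $K$ so that this lead $B$ satisfies $B(p-\tau)^2/8\ge\Lambda$. Lemma~\ref{lem:tail} then continues the stream with interruption probability at most $6\delta/(\gamma\sigma)=o(\delta)$. For a layout with entries in $\{0,1\}$ we can take $k=1$.
\end{proof}

\begin{proof}[Proof of Achievability in Theorems~\ref{thm:main} and \ref{thm:main_lin}]
Let $0<\theta<\infty$, and use the feedback blocks as frames. Put $\beta=\min(1,1/\theta)$ and $a=\lceil m\beta\rceil-2$, with $m$ large. By \eqref{eq:Gm} there is a rational matrix that is feasible for $G_m(a/m)$, has total exactly $m-a$, and satisfies $\sum_i\|w_i\|_2\le\sqrt m\,G(a/m)+1$.

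Its row $i$ ends by cell $i$, and the earlier rows have total at least $(m-a)-(m-i+1)=i-a-1$. Append a last row that brings all column sums to $1$, and delete zero rows. The resulting layout has lag at most $a+1<m/\theta$. Letting $m\to\infty$ in Lemma~\ref{lem:layer} shows that every $\gamma>g(\theta)$ is attained.

If $\theta=0$, use frames of $d\lceil b/d\rceil$ slots, which reduces to the case $\theta=1$.

If $\theta=\infty$, ignore the feedback and use the layout just constructed for a large finite ratio $\vartheta$. The last row is now protected too. It has sum $a$ and entries at most $1$, so it adds at most $\sqrt a$ to the cost. Hence every $\gamma>2/3+1/\vartheta$ is attained, and $\vartheta$ is arbitrary.

For whole-packet codes and integer $\theta$, let $m=\theta(a+1)$ with $a\ge\theta$. Let the rows be the indicators of consecutive intervals of cells, first one of length $\theta$ and then $\theta$ of length $a$. The lag is $a<m/\theta$. With feedback, $\Gamma=\sqrt\theta+(\theta-1)\sqrt a$, so $\Gamma/\sqrt{m\theta}\to1-1/\theta$ as $a\to\infty$. Without feedback the same ratio tends to $1$, which covers the infinite case.
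\end{proof}

\begin{rem}
To attain a given $\gamma>g(\theta)$, a packet needs only a fixed number $k$ of bits, independent of $b$. Also, the whole-packet schemes here and in Theorem~\ref{thm:nofb} decode their chunks in order. Mixing all earlier packets into each combination does not harm them, so over a large field they can be taken to be full-rank codes in the sense of \cite{jkw}.
\end{rem}

\subsection{Cost of Meeting the Deadlines in One Block}
The loss that we must detect in one block has order $\sigma\sqrt b$. The error term in Fano's inequality can be much larger than this, so we use a coupling instead.

\begin{lem}
\label{lem:couple}
Let $V$ be a finite random variable, and let $X$ be a vector of $n$ packets determined by $V$. Let $\tilde S\subseteq[n]$ be random, and put $\Delta=\expec\,D(P_{\tilde S|V}\|P_\rho)$. One can construct $S\sim P_\rho$, independent of $V$, such that
\[
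H(Y_{\tilde S}\mid Y_S)\le(1+\sqrt{n\Delta})\big(1+\log_2(n+1)\big).
\]
\end{lem}
\begin{proof}
Marton's inequality \cite{marton} states that any law $\nu$ on $\{0,1\}^n$ can be coupled with a product law $\mu$ so that the expected Hamming distance is at most $\sqrt{nD(\nu\|\mu)}$. Apply it for each value of $V$. By Jensen's inequality, $\expec|S\triangle\tilde S|\le\sqrt{n\Delta}$. Given $Y_S$, we can describe $Y_{\tilde S}$ by listing the elements of $S\triangle\tilde S$, followed by an end mark, and then giving at most one packet for each element.
\end{proof}

\begin{lem}[Loss in One Block]
\label{lem:block}
Fix $\eta,\beta\in(0,1)$ and an integer $m$. There is a continuous, convex, non-increasing function $\psi$ on $[0,1]$, with $\psi(\beta)=(1-\eta)G_m(\beta)$, for which the following holds.

Let $n=\Theta(b)$ and $n_i=\lfloor in/m\rfloor$. Let $X=(x_1,\ldots,x_n)$ and $U_1,\ldots,U_m$ be functions of a finite random variable $W$, with $H(U_i)\le pn/m$. Suppose that each $U_i$ has a decoder that uses the first $n_i$ slots and, for every value of $W$, fails with probability at most $e^{-(1-\eta)\Lambda}$ under $P_p$. Write $H(U^m)=(1-y)pn$. Then, for $S\sim P_p$ independent of $W$,
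\begin{equation}
I(X;Y_S)\le pn-\psi(y)\,\sigma\sqrt n+o(\sqrt b).
\label{eq:block}
\end{equation}
The error term is uniform over alphabets, codes and laws of $W$.

Suppose in addition that $W$ is uniform on an affine space over the packet field, that each $x_t$ and each component of each $U_i$ is a linear functional of $W$, and that the decoders output only what is determined by the received packets. Then \eqref{eq:block} also holds with $\psi(y)=(1-\eta)(1-y)/\sqrt{y+3/m}$, which is again convex and non-increasing.
\end{lem}
\begin{proof}
We begin with two observations. In both, $c$ denotes a positive constant.

First, suppose that a profile tends uniformly to $p$ and satisfies
\begin{equation}
\sum_t(p-\rho_t)^2\le(1+o(1))(1-\eta)^2\sigma^2 .
\label{eq:energy}
\end{equation}
Then $\sum_tD_{1+\eta}(\rho_t\|p)\le(1-\eta)(1-\eta^2+o(1))\Lambda$. So for an event with $P_p(\mathcal E)\le e^{-(1-\eta)\Lambda}$, the right side of \eqref{eq:holder} with $u=1+\eta$ is $O(b^{-c})$.

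Second, suppose that a function $U$ of $W$ is decoded under $P_\rho$ with failure probability $O(b^{-c})$, for every value of $W$. Given $W$, let $\tilde S$ have the law $P_\rho$ conditioned on success. Then $U$ is a function of $Y_{\tilde S}$, and $\Delta=O(b^{-c})$ in Lemma~\ref{lem:couple}. Hence, for $S'\sim P_\rho$ independent of $W$,
\begin{equation}
H(U\mid Y_{S'})=o(\sqrt b).
\label{eq:fano}
\end{equation}

\emph{General codes.} The program $\sqrt m\,G_m(\beta)$ is feasible and has a finite convex objective and linear constraints. So it has optimal Lagrange multipliers $\mu,\nu_i,\xi_j\ge0$ for the total, the row sums and the column sums. The part of the Lagrangian that depends on $w$ is
\[
\sum_i\Big(\|w_i\|_2-\sum_{j\le i}(\mu-\nu_i-\xi_j)w_{ij}\Big).
\]
It is positively homogeneous and bounded below on $w\ge0$, so its infimum is zero. Therefore
\[
\sum_{j\le i}\big((\mu-\nu_i-\xi_j)^+\big)^2\le1,\qquad
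\mu m(1-\beta)-\sum_i\nu_i-\sum_j\xi_j=\sqrt m\,G_m(\beta).
\]
Set
\[
\psi(y)=\frac{1-\eta}{\sqrt m}\Big(\mu m(1-y)-\sum_i\nu_i-\sum_j\xi_j\Big).
\]
Define $\kappa_i$ by $\sum_{j\le i}((\kappa_i-\xi_j)^+)^2=1$. Then $\kappa_1\ge\dots\ge\kappa_m>0$ and $\kappa_i\ge\mu-\nu_i$.

Put $\alpha=(1-\eta)\sigma/(p\sqrt{n/m})$, which tends to zero. Apply Lemma~\ref{lem:weighted} with $c_i=1+\alpha\kappa_i$ and with $\pi_t=p(1+\alpha\xi_j)$ for $n_{j-1}<t\le n_j$. Include a last variable $U_{m+1}=X$ with $c_{m+1}=1$ and $n_{m+1}=n$. Its profile is the constant $p$.

For $i\le m$ and $n_{j-1}<t\le n_j\le n_i$, we have $0\le p-\rho^{(i)}_t\le p\alpha(\kappa_i-\xi_j)^+$. So $\rho^{(i)}$ satisfies \eqref{eq:energy} on $[n_i]$. Writing $h_i=H(U_i|U^{i-1})$, we get $I(U_i;Y_{S_i}|U^{i-1})\ge h_i-o(\sqrt b)$ from \eqref{eq:fano}. Lemma~\ref{lem:weighted} now gives
\[
\sum_i(1+\alpha\kappa_i)h_i+I(X;Y_S|U^m)\le pn+\alpha\frac{pn}m\sum_j\xi_j+o(\sqrt b).
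\]
Since $I(X;Y_S)\le\sum_ih_i+I(X;Y_S|U^m)$, it follows that
\[
pn-I(X;Y_S)\ge\alpha\Big(\sum_i(\mu-\nu_i)h_i-\frac{pn}m\sum_j\xi_j\Big)-o(\sqrt b).
\]
Substituting $\sum_ih_i=(1-y)pn$ and $h_i\le pn/m$ gives \eqref{eq:block}.

\emph{Linear codes.} Regard linear functionals modulo those that are constant on the affine space. Entropies are then dimensions. Put
\[
\rho=p-\frac{(1-\eta)\sigma}{\sqrt{(y+3/m)n}},\qquad N=\lceil(y+3/m)n\rceil,\qquad R=p(y+2/m)n .
\]
Under $P_\rho$, except with probability $e^{-\Omega(b)}$, for every $i$ at most $p(i+1)n/m$ of the first $n_i$ slots are received. On this event, suppose that $i$ is the first index for which $U_i$ is not in the span received by time $n_i$. That span contains $\mathcal V=\spn U^{i-1}$, whose dimension is at least $(1-y)pn-(m-i+1)pn/m$. So the received rank modulo $\mathcal V$ is at most $R$.

Apply Lemma~\ref{lem:active} to the first $n_i$ slots, with $\mathcal V'=\spn U^i$ and $u=1+\eta$. The constant profile $\rho$ on $N$ tosses satisfies \eqref{eq:energy}, so the first term is $O(b^{-c})$. The second term is $e^{-\Omega(b)}$. A union bound over $i$ shows that $U^m$ is decoded under $P_\rho$ except with probability $O(b^{-c})$. Thus \eqref{eq:fano} holds for $U^m$.

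Now apply Lemma~\ref{lem:weighted} to the two variables $U^m$ and $X$, both with deadline $n$, with weights $p/\rho$ and $1$, and with $\pi_t=p$. As before, we obtain
\[
pn-I(X;Y_S)\ge\Big(\frac p\rho-1\Big)H(U^m)-o(\sqrt b)\ge(p-\rho)(1-y)n-o(\sqrt b),
\]
which is \eqref{eq:block}.
\end{proof}

\subsection{Finding the Optimal Trade-off}
It remains to show that a code cannot escape these losses by adapting to the feedback, by working ahead, or by concentrating its risk on a few blocks or source sequences.

\begin{proof}[Proof of Converse in Theorems~\ref{thm:main} and \ref{thm:main_lin}]
For $\theta\le1$ the claims follow from Lemma~\ref{lem:arq}. Let $1<\theta<\infty$. We allow feedback at any fixed times $0=T_0<T_1<\cdots$ whose gaps satisfy $d_j=T_j-T_{j-1}=(\theta+o(1))b$ uniformly in $j$. This also covers $d/b\to\infty$. In that case we add feedback times so as to obtain any finite $\theta$, and then let $\theta$ grow.

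Suppose that $\tau=p-\gamma\sigma/\sqrt b$ is attained along a subsequence, where $0<\gamma<g(\theta)$, or $0<\gamma<1-1/\theta$ in the linear case. Put $\beta=(1+2\eta)/\theta$. Using Lemma~\ref{lem:G}, fix $\eta$ small and $m$ large so that $\beta<1$ and the appropriate function $\psi$ of Lemma~\ref{lem:block} satisfies
\begin{equation}
\psi(\beta)>\gamma\sqrt\theta .
\label{eq:gap}
\end{equation}
We follow the code for $J=\lceil K\sqrt b/\sigma\rceil$ blocks, with a constant $K$ to be chosen at the end.

\emph{Step 1: Conditioning on success.} Let $W$ be a finite initial segment of the stream that contains every packet that is due, or can be used by the encoder, in these blocks. Let $\mathcal Y_j$ be the receiver's whole observation up to time $T_j$. Let $\tilde P$ be the true law $P$ conditioned on no interruption up to time $T_J$. Then $\tilde P\le CP$, where $C=1/(1-\sup\delta)$. All entropies below are computed under $\tilde P$.

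Define the information that the receiver holds in reserve by
\[
L_j=I(W;\mathcal Y_j)-\tau(T_j-b),\qquad\text{so that }L_0=\tau b .
\]
Under $\tilde P$, the first $k$ packets have entropy at least $k-\log_2C$. The packets due by $T_j$ are a function of $\mathcal Y_j$. Hence
\begin{equation}
L_j\ge-O(1).
\label{eq:Lpos}
\end{equation}

Cut block $j$ into $m$ cells as in Lemma~\ref{lem:block}, and let $U_i$ consist of the packets due in cell $i$. Since $(p-\tau)b\to\infty$, each $U_i$ has at most $pd_j/m$ packets for large $b$. The packets due before this block are known from $\mathcal Y_{j-1}$, so
\begin{equation}
H(U^m|\mathcal Y_{j-1})=H(s_1,\ldots,s_{M(T_j)}\mid\mathcal Y_{j-1})\ge\tau d_j-L_{j-1}-O(1).
\label{eq:need}
\end{equation}

\emph{Step 2: Restoring independent erasures.} The inputs $X$ of block $j$ are a function of $V=(W,\mathcal Y_{j-1})$. Under $\tilde P$, the set $\tilde S$ of slots received in this block may depend on $V$. Let $\Delta_j$ be its expected conditional divergence from $P_p$. The chain rule gives $\sum_j\Delta_j\le D(\tilde P\|P)\le\ln C$. By Lemma~\ref{lem:couple} there is $S\sim P_p$, independent of $V$, with
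\begin{equation}
I(W;\mathcal Y_j)-I(W;\mathcal Y_{j-1})=I(W;Y_{\tilde S}|\mathcal Y_{j-1})
\le I(W;Y_S|\mathcal Y_{j-1})+O\big((1+\sqrt{b\Delta_j})\ln b\big).
\label{eq:fresh}
\end{equation}

\emph{Step 3: Few blocks are risky.} Let $f_j(V)$ be the probability, under the true channel and given $V$, that some packet due in block $j$ is missed. Decomposing by the block of the first interruption gives
\[
\sum_j\expec_P\big[f_j\,1\{\text{no interruption before block }j\}\big]\le\delta .
\]
Hence $\expec_{\tilde P}\sum_{j\le J}f_j\le C\delta$. Let $\chi_j$ be the indicator of $f_j\le e^{-(1-\eta)\Lambda}$. By Markov's inequality,
\begin{equation}
\sum_{j\le J}\tilde P(\chi_j=0)\le C\delta e^{(1-\eta)\Lambda}=C\sqrt b\,e^{-\eta\Lambda}.
\label{eq:risky}
\end{equation}

\emph{Step 4: The reserve decreases.} Since $\chi_j$ is one bit determined by $V$,
\[
I(W;Y_S|\mathcal Y_{j-1})\le1+I(X;Y_S|\mathcal Y_{j-1},\chi_j).
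\]
Fix a value of $(\mathcal Y_{j-1},\chi_j)$, and define $y\in[0,1]$ by writing the conditional entropy of $U^m$ as $(1-y)pd_j$.

If $\chi_j=1$, Lemma~\ref{lem:block} applies to the conditional law of $W$. For a whole-packet linear code, interruptions and $\chi_j$ depend only on the erasures. The conditional law of $W$ is then uniform on an affine space, so the second part of that lemma applies. If $\chi_j=0$, the trivial bound $I(X;Y_S)\le pd_j$ gives \eqref{eq:block} with an extra error $O(\sigma\sqrt b)$.

Suppose that $L_{j-1}\le(1+\eta)pb$. By \eqref{eq:need}, the mean of $y$ is at most $(1+\eta)/\theta+o(1)\le\beta$. Since $\psi$ is convex and non-increasing, the mean of $\psi(y)$ is at least $\psi(\beta)$. Averaging \eqref{eq:block} and using \eqref{eq:fresh}, we get
\[
L_j\le L_{j-1}+(p-\tau)d_j-\psi(\beta)\sigma\sqrt{d_j}+o(\sqrt b)+E_j,
\]
where $E_j\ge0$ and
\[
E_j=O\big((1+\sqrt{b\Delta_j})\ln b\big)+O(\sigma\sqrt b)\,\tilde P(\chi_j=0).
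\]
Now $(p-\tau)d_j=(\gamma\sqrt\theta+o(1))\sigma\sqrt{d_j}$. So by \eqref{eq:gap} there is $\zeta>0$, independent of $K$, such that for large $b$
\begin{equation}
L_j\le L_{j-1}-\zeta\sigma\sqrt b+E_j\qquad\text{whenever }L_{j-1}\le(1+\eta)pb .
\label{eq:drift}
\end{equation}

The Cauchy--Schwarz inequality, the bound $J=O(\sqrt b)$ and \eqref{eq:risky} give
\[
\sum_{j\le J}E_j=O\big((J+\sqrt{bJ})\ln b\big)+O\big(b\,\sigma e^{-\eta\Lambda}\big)=o(b).
\]
Since $L_0\le pb$, induction shows that the condition in \eqref{eq:drift} holds for all $j\le J$. Therefore $L_J\le pb-\zeta Kb+o(b)$. For $K>p/\zeta$ this contradicts \eqref{eq:Lpos}.
\end{proof}

\section{Concluding Remarks}
For a stored stream in the regime \eqref{eq:regime}, the square-root term in the gap to capacity depends on the feedback only through the ratio of its period to the start-up delay. The term vanishes when this ratio is at most one. At ratio $e$ it has already reached more than $70\%$ of its value without feedback. Coding each chunk separately and sharing packets among chunks attains the optimal coefficient at every ratio. Without feedback, such codes also attain the optimal interruption exponent, which no whole-packet linear code does.

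We have not determined the smaller-order gap when $\theta\le1$, the whole-packet coefficient for non-integer $\theta>1$, or the optimum for one prescribed packet alphabet. The interruption exponent at a fixed throughput, with a feedback period proportional to the start-up delay, also remains open.

\end{document}
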